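# A SHORT PROOF OF GOLDSTINE'S MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

Goldstine¹ gave a multiplier rule for minimizing a functional on a normed space subject to one operator equation and $q$ numerical equations $\psi_k=0$. This note proves the rule without any implicit function theorem, assuming that the $\psi_k$ are continuous near the minimizing point.

Some such assumption has to be supplied. The printed hypotheses ask only that the $\psi_k$ be differentiable at that one point, and under this literal reading the theorem is false for every $q\ge1$, as §4 shows. That a multiplier rule can fail in this way was observed by Fernández.² The classical argument to which Goldstine appeals for his Lemma 3.1 applies to continuously differentiable functions, so continuity asks less than that argument does. No other hypothesis is added, and the conclusion is unchanged.

The shortest route to the theorem that I know in the literature has two stages. One first eliminates the operator equation by the implicit function theorem in Banach spaces, as Bachir and Lyu³ do. One then applies Halkin's rule⁴ to the reduced problem. Halkin and Blot derive that rule from a second implicit function theorem, while Michel and Yilmaz use a fixed point argument directly.⁵ For continuously differentiable data on a Banach space there is also the route through Lusternik's tangent space theorem and the closed range theorem.⁶ These works treat matters not considered here, such as inequalities or differentials without a linear right inverse. The short penalty proof of Brinkhuis and Protasov⁷ is finite-dimensional.

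The proof below merges the two stages. If there are no multipliers, one linear substitution turns the functional and all the side conditions together into a perturbation of the identity. Two inequalities on a single ball then give an admissible point with a smaller value. There is no solution family to differentiate, no tangent space to identify, and no reduced problem, and the open mapping and closed range theorems are not used. For continuously differentiable $\psi_k$ the only existence theorem needed is the contraction principle, applied once. For merely continuous $\psi_k$ Brouwer's theorem is also applied once. This is unavoidable, since the rule then implies Brouwer's theorem (§4).

The ingredients are old, and only their arrangement is claimed here. Solving for the functional and the side conditions together is the classical argument of the calculus of variations, and successive approximation with a fixed differential goes back in this subject to Lusternik and Graves.⁸ The use of Brouwer's theorem follows Halkin and Michel. Applying the contraction principle first and a topological fixed point theorem afterward is Krasnosel'skii's device.⁹

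---

¹ H. H. Goldstine, *A multiplier rule in abstract spaces*, Bull. Amer. Math. Soc. 44 (1938), 388–394, Theorem 2.

² L. A. Fernández, *On the limits of the Lagrange multiplier rule*, SIAM Review 39 (1997), 292–297.

³ M. Bachir and R. Lyu, *Multiplier rules for Dini-derivatives in a topological vector space*, arXiv:2305.06765, §4.

⁴ H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12 (1974), 229–236.

⁵ J. Blot, *On the multiplier rules*, Optimization 65 (2016), 947–955; P. Michel, *Cours de mathématiques pour économistes*, 2nd ed., 1989, §24.7; H. Yilmaz, *A generalization of multiplier rules for infinite-dimensional optimization problems*, arXiv:2001.07480.

⁶ D. G. Luenberger, *Optimization by Vector Space Methods*, 1969, Chapter 9.

⁷ J. Brinkhuis and V. Protasov, *A new proof of the Lagrange multiplier rule*, Oper. Res. Lett. 44 (2016), 400–402.

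⁸ L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950), 111–114. See also G. G. Magaril-Il'yaev and V. M. Tikhomirov, *Newton's method, differential equations, and the Lagrangian principle for necessary extremum conditions*, Trudy Mat. Inst. Steklova 262 (2008), 156–177.

⁹ M. A. Krasnosel'skii, *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk 10 (1955), no. 1, 123–127.

---

**1. Notation and assumptions.** Let $\mathfrak X,\mathfrak M,\mathfrak N,\mathfrak U,\mathfrak V$ be real normed spaces, with $\mathfrak M,\mathfrak U,\mathfrak V$ complete. Their elements are written $x,\mu,\nu,u,v$, and products carry the maximum norm. Differentials are taken in the sense of Fréchet. Class $C'$ means that the differential exists and is continuous in the operator norm.

We translate the variables so that Goldstine's base point $(\bar x_0,\bar\mu_0,\bar\nu_0)$ is the origin, and subtract constants from $f$ and $\phi_2$. No differential is changed. Each function in the following list is then defined near the origin and vanishes at the origin. A differential written without a base point is taken at the origin.

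A. The real functions $f(x,\mu)$ and $\psi_k(x,\mu)$, $k=1,\dots,q$, are differentiable at the origin.

B. The functions $\phi_1(x,\mu,\nu)\in\mathfrak U$ and $n(x,\mu)\in\mathfrak N$ are of class $C'$.

C. The function $\phi_2(x,\mu,\nu)\in\mathfrak V$ is of class $C'$. With $\phi=(\phi_1,\phi_2)$, the operator $d_\mu\phi:\mathfrak M\to\mathfrak U\times\mathfrak V$ has a continuous inverse.

D. We have $f(x,\mu)\ge0$ at all points near the origin where $\phi_1[x,\mu,n(x,\mu)]=0$ and $\psi_1=\dots=\psi_q=0$.

E. Let $\mu=M_1(x,\nu,u,v)$ be the local solution of $\phi(x,\mu,\nu)=(u,v)$. Either $M_1$ does not depend on $\nu$, or the operator $T=I-d_\nu M_1\,d_\mu n$ on $\mathfrak M$ has a continuous inverse.

These are Goldstine's assumptions, except that the minimum in D need only be local. The supplement discussed above is:

F. The functions $\psi_k$ are continuous near the origin.

Put $\mathfrak Z=\mathfrak X\times\mathfrak M$, $\Phi_1=d\phi_1$, $N=dn$, and
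$$g=(f,\psi_1,\dots,\psi_q),\qquad h(x,\mu)=\phi_1[x,\mu,n(x,\mu)].$$
By the chain rule, $h$ is of class $C'$ and $dh(x,\mu)=\Phi_1[x,\mu,N(x,\mu)]$.

Three further standard facts will be used.

* *The mean value inequality.* A map whose differential has norm at most $\kappa$ throughout a convex set is $\kappa$-Lipschitz on that set.
* *The contraction principle.* A $\frac12$-Lipschitz map of a nonempty complete metric space into itself has a fixed point.
* *Brouwer's theorem.* A continuous map of a closed ball of $\mathbb R^q$ into itself has a fixed point.

**2. The descent theorem.** The nonlinear part of the proof is contained in the following statement.

THEOREM 1. *Let $\mathfrak U$ be a Banach space and $\mathfrak W=\mathbb R\times\mathbb R^q\times\mathfrak U$. Let $G=(G_0,G_1,G_2)$ map a neighborhood of $0$ in $\mathfrak W$ into $\mathfrak W$, with $G(0)=0$ and with differential $I$ at $0$. Suppose that $G_1$ is continuous and $G_2$ is of class $C'$. Then there are points $w$ arbitrarily near $0$ at which*
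$$G_0(w)<0,\qquad G_1(w)=0,\qquad G_2(w)=0.$$

Put $e(w)=w-G(w)$, with components $e_0,e_1,e_2$. Then $e(w)=o(\|w\|)$, and the differential $e_2'(w)$ of $e_2$ at $w$ tends to $0$ with $w$. Hence, for any sufficiently small $r>0$,
$$\|e(w)\|\le r/2\quad\text{and}\quad\|e_2'(w)\|\le 1/2\qquad\text{whenever }\|w\|\le r. \tag{2.1}$$

Let $K\subset\mathbb R^q$ and $B\subset\mathfrak U$ be the closed balls of radius $r$ about $0$. The continuous functions $u:K\to B$ form a complete metric space under the uniform distance. Send each such $u$ to the function
$$a\mapsto e_2(-r,a,u(a)).$$
This maps the space into itself by the first inequality in (2.1), and it is $\frac12$-Lipschitz by the second. Let $u$ be a fixed point. Then
$$a\mapsto e_1(-r,a,u(a))$$
is continuous and maps $K$ into itself, so it has a fixed point $a$. The point $w=(-r,a,u(a))$ has norm $r$, and
$$G_2(w)=u(a)-e_2(w)=0,\qquad G_1(w)=a-e_1(w)=0,\qquad G_0(w)=-r-e_0(w)\le-r/2 .$$
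This proves the theorem.

If $G_1$ is also of class $C'$, regard $(G_1,G_2)$ as a single component with values in the Banach space $\mathbb R^q\times\mathfrak U$. This is the case $q=0$ of the theorem. The set $K$ is then one point, and Brouwer's theorem is not needed.

**3. The multiplier rule.** Assumptions C and E enter only through a linear consequence.

LEMMA 3.1. *Under assumptions B, C, and E there is a continuous linear map $R:\mathfrak U\to\mathfrak Z$ with $dh\,R=I$.*

In the first alternative of E we have $d_\nu M_1=0$ and $T=I$. So in either alternative $d_\nu M_1$ exists and $T$ has a continuous inverse. The chain rule, applied to the identity $\phi(0,M_1(0,\nu,0,0),\nu)=0$, gives $d_\nu\phi=-d_\mu\phi\,d_\nu M_1$. Therefore
$$L:=d_\mu\phi+d_\nu\phi\,d_\mu n=d_\mu\phi\;T$$
has a continuous inverse. The $\mathfrak U$-component of $L\mu$ is $dh(0,\mu)$, so we may take $Ru=(0,L^{-1}(u,0))$. This proves the lemma.

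The function $M_1$ appears only because E is worded in terms of it, and nothing has been used about it beyond what that wording asserts.

THEOREM 2. *Under assumptions A through F there are constants $l_0,c_1,\dots,c_q$, not all zero, and a continuous linear functional $J$ on $\mathfrak U$ such that, for all $\mu\in\mathfrak M$ and $x\in\mathfrak X$,*
$$l_0\,d_\mu f(\mu)+\sum_{k=1}^q c_k\,d_\mu\psi_k(\mu)-J\big(\Phi_1[0,\mu,N(0,\mu)]\big)=0, \tag{1}$$
$$l_0\,d_x f(x)+\sum_{k=1}^q c_k\,d_x\psi_k(x)-J\big(\Phi_1[x,0,N(x,0)]\big)=0. \tag{2}$$

Suppose that $dg$ maps $\ker dh$ onto $\mathbb R^{q+1}$. Choosing preimages of a basis gives a linear map $Q:\mathbb R^{q+1}\to\ker dh$ with $dg\,Q=I$. Define a continuous linear map $S:\mathbb R^{q+1}\times\mathfrak U\to\mathfrak Z$ by
$$S(b,u)=Ru+Q(b-dg\,Ru).$$
Then $dg\,S(b,u)=b$ and $dh\,S(b,u)=u$. Thus
$$G(w)=\big(g(Sw),\,h(Sw)\big)$$
vanishes at the origin and has differential $I$ there. Near the origin its component $G_1=(\psi_1,\dots,\psi_q)\circ S$ is continuous, and $G_2=h\circ S$ is of class $C'$. Theorem 1 now gives points $Sw$, arbitrarily near the origin, at which $f<0$ and all the side conditions hold. This contradicts D.

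Hence $dg(\ker dh)$ is a proper subspace of $\mathbb R^{q+1}$, and some nonzero row vector $\ell=(l_0,c_1,\dots,c_q)$ annihilates it. For every $z\in\mathfrak Z$ the vector $z-R\,dh\,z$ lies in $\ker dh$. Consequently
$$\ell\,dg\,z=J(dh\,z),\qquad\text{where}\quad J=\ell\,dg\,R .$$
The functional $J$ is linear and continuous. Taking $z=(0,\mu)$ gives (1), and taking $z=(x,0)$ gives (2). The proof is complete.

Apart from A, D, and F, this argument used only that $\mathfrak U$ is complete, that $h$ is of class $C'$, and that $dh$ has a continuous linear right inverse.

**4. Instances of the rule.** In Goldstine's principal application, the problem of Bolza, the $\psi_k$ are continuous functions of the end points of an arc. The end points depend continuously on the limits of integration, the initial value, and the derivative in the uniform norm. Assumption F is therefore automatic there.

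Problems with numerical side conditions alone are included by letting $f$ and the $\psi_k$ depend only on $x$, and taking
$$\mathfrak M=\mathbb R^2,\qquad \mathfrak N=\mathfrak U=\mathfrak V=\mathbb R,\qquad \phi(x,\mu,\nu)=\mu,\qquad n=0 .$$
Assumptions B, C, and E then hold, and (2) says that $df,d\psi_1,\dots,d\psi_q$ are linearly dependent. One family of such problems accounts both for assumption F and for the use of Brouwer's theorem.

Let $q\ge1$. Let $\rho$ be any map, continuous or not, from the closed Euclidean unit ball of $\mathbb R^q$ to the unit sphere that fixes each point of the sphere. For $x=(t,y)\in\mathfrak X=\mathbb R\times\mathbb R^q$ define $f$ and $\psi=(\psi_1,\dots,\psi_q)$ by
$$f(t,y)=t,\qquad 
\psi(t,y)=\begin{cases}y,&|y|\ge t^2,\\ t^2\rho(y/t^2),&|y|<t^2.\end{cases}$$
Then
$$|\psi(t,y)-y|\le2t^2,\qquad |\psi(t,y)|=\max(|y|,t^2). \tag{4.1}$$
By the first relation, $\psi$ is differentiable at the origin with $d\psi(t,y)=y$. By the second, $\psi$ vanishes only at the origin, so D holds. Thus A through E are all satisfied. Yet $df,d\psi_1,\dots,d\psi_q$ are the coordinate functions on $\mathfrak X$ and are linearly independent, so there are no multipliers.

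Take first $\rho(y)=y/|y|$ for $y\neq0$, with $\rho(0)$ any unit vector. This shows that A through E alone do not imply the rule for any $q\ge1$.

Suppose next that $\rho$ could be chosen continuous. Then $\psi$ would be continuous where $t\ne0$, because its two formulas agree on $|y|=t^2$. It would be continuous where $t=0$ by (4.1). Assumption F would hold, contradicting Theorem 2. Theorem 2 therefore implies that the ball has no continuous retraction onto its sphere, which is the familiar equivalent form of Brouwer's theorem. Every proof of the rule under A through F must accordingly use that theorem or prove it again.
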